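# Key-Coherent Uninterpreted Programs with Mutable Maps: Verification Is Decidable Exactly over Forest Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study automatic verification of non-recursive programs that apply uninterpreted functions and update unbounded maps. Addresses are values of *key* sorts. Keys may be compared freely and may be computed from other values, but values of other sorts are never assumed equal. A program is *key-coherent* if, between two calls of a key-valued function on the same arguments, those arguments stay in program variables. Apart from this, values may be stored, reloaded and recomputed at will, and addresses may alias in ways that the program never tests.

We prove that verification of key-coherent programs is decidable over *forest schemas*: every map that can influence control is unary, and the key-valued maps form a forest on the sorts. Maps that cannot influence control may have any arity. Over every other schema, with auxiliary unary maps allowed, the problem is undecidable. The decidable class contains the non-recursive coherent programs of Mathur, Madhusudan and Viswanathan, as well as pipeline models with unbounded memories and data-dependent addresses. The proof rests on a finite basis theorem for disequalities between terms stored in memory.

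## 1 Introduction

Most decision procedures for programs over infinite domains work by finding a finite-state or pushdown system with the same behavior. Mathur, Madhusudan and Viswanathan [2019] found such a procedure for *uninterpreted* programs, which must be correct under every interpretation of their function symbols. Verification is undecidable in general, and they showed that it becomes decidable for *coherent* programs. In a coherent execution, a term that has left the program variables never returns to them.

The purpose of memory is to bring such values back. The pipelined processors of Burch and Dill [1994] are the classical application of uninterpreted functions. They write results to a register file, read them arbitrarily later, and use them to compute memory addresses. Whether two addresses coincide depends on the interpretation. Mathur et al. [2020] extended coherence to updatable maps, but they require the execution itself to settle all aliasing, and they keep the single-pass discipline. For general models with memory, one either supplies invariants or runs a fixpoint computation that need not terminate.

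In this paper we give a decidable class of uninterpreted programs with unbounded, freely aliased memory, and we determine exactly which declarations of memory it can support.

We distinguish three kinds of values. *Keys* are addresses and the outcomes of tests. *Data* can be used to compute keys, and so can influence both branches and addresses, but two data values are never assumed equal. *Payload* has no influence on control. We impose a coherence requirement only where keys are computed: between two calls of a key-valued function on equal arguments, the arguments must stay in variables. We call this *key-coherence*.

A key-coherent program can keep unboundedly many terms alive, so we cannot summarize its executions by a finite automaton. We proceed in two steps instead. First, we allow the key-valued functions to change their values on arguments that no variable holds. Key-coherence makes this relaxation exact, and the resulting machine tests terms only for *disequality*. Second, we search backward from the errors of this machine. To prove that the search terminates, we encode terms in two ways, by polynomials where they affect control and by linear operators where they do not. A Gröbner argument then applies to all memory sizes at once.

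Our contributions, all for non-recursive programs without equality assumptions on data or payload, are the following.

- Verification of key-coherent programs is decidable over forest schemas. This includes all coherent programs.
- It is undecidable over every schema that is not a forest schema.
- Key-coherence is undecidable, but it never has to be checked. On any program over a forest schema, our algorithm either gives the right verdict or truthfully reports that the program is not key-coherent.
- If a key-coherent program uses only keys and payload, and stores only payload, a small number of keys suffices for the analysis. Verification is then in EXPTIME for key-valued functions of bounded arity.

Section 2 defines the problem and lists the results. Section 3 proves the decidability theorem, Section 4 proves its converse, and Section 5 treats payload-only memory. Sections 6 and 7 discuss related work and open questions. Three routine proofs are in the appendix.

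## 2 The Verification Problem and Summary of Results

### 2.1 Programs

There are finitely many *key sorts* and two further sorts, **data** and **payload**. Variables and function symbols are sorted, and every sort in use has a variable. A symbol with a payload argument must have a payload result. A symbol whose result has a key sort is a *key function*. A predicate is modeled as a key function whose result is compared with a fixed key.

A *map* $m:K_1\times\dots\times K_r\to S$ has $r\ge1$ key sorts as its address sorts and any sort $S$ as its value sort. The statements are

$$x:=y\qquad x:=f(\bar z)\qquad x:=m[\bar\imath]\qquad m[\bar\imath]:=x$$

$$\mathbf{assume}(i=j)\qquad \mathbf{assume}(i\ne j)\qquad \mathbf{assume}(u\ne v)$$

where $i,j,\bar\imath$ are key variables and $u,v$ are data variables. A *program* is a finite graph with edges labeled by statements, an entry node, and some exit nodes. It has a postcondition $x=y$, where $x,y$ are both data or both payload variables. The postcondition *false* is expressed by two otherwise unused payload variables.

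Each variable $x$ starts with the value of a constant $\hat x$. Each map $m$ has an *initializer*. This is either a constant $\hat x$, which fills all entries, or a function symbol $\hat m$ of the same type as $m$. Several maps may share an initializer. Initializers and the constants $\hat x$ do not occur in statements.

**Definition 1 (Schemas).** A *schema* declares key sorts, key-valued maps, and data-valued maps of arity at least two. A program *over* the schema may use these maps, together with any number of unary data-valued maps and payload-valued maps of any arity.

A *forest schema* declares only unary key-valued maps, and these maps, viewed as edges between key sorts, form an acyclic graph in which at most one edge leaves each sort.

A table that renames logical registers to physical registers is a forest schema. So is the schema with no maps, over which a program still has arbitrarily many arrays.

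**Example 1.** The following program compares a processor with a pipelined version that delays each register write by one instruction. The key sorts are register names ($s,d,e$) and addresses ($a,a'$). All other variables are data. The register files $R,R'$ share an initializer, and so do the memories $M,M'$.

```
p := R'[e];  v' := v;
while (*) {
  c := next(c);  s := src(c);  d := dst(c);

  // reference processor
  u := R[s];  a := addr(c,u);  w := M[a];  v := alu(c,u,w);
  M[a] := u;  R[d] := v;

  // pipeline: the write of p to register e is pending
  if (s = e) then u' := p else u' := R'[s];
  a' := addr(c,u');  w' := M'[a'];  v' := alu(c,u',w');
  M'[a'] := u';  R'[e] := p;  e := d;  p := v';
}
@post: v = v'
```

There is no bound on the number of instructions, registers or addresses. The addresses are computed from values that were loaded from memory.

### 2.2 Semantics and the Verification Problem

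A *model* interprets each sort as a nonempty set and each symbol as a function of the right type. It determines the initial contents of variables and maps. A path from the entry node *runs* in the model if all its assumptions hold when its statements are executed in the usual way. A program is *correct* if, in every model, every path that runs and ends at an exit node establishes the postcondition. The *verification problem* is to decide correctness.

### 2.3 Executions

An *execution* is a path from the entry node in which each load is annotated with a *source*. The source is either an earlier store to the same map or the initializer. Steps are numbered from $1$, and *time* $\tau$ is the moment after $\tau$ steps.

Each variable $x$ has a ground term $\mathrm{term}(\tau,x)$ at each time. Initially this is $\hat x$. Assignments copy or build terms in the obvious way. A load whose source is a store returns the term stored. A load from the initializer at address terms $\bar t$ returns $\hat x$ or $\hat m(\bar t)$, according to the initializer.

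The set $\alpha_\tau$ collects the equalities required by the first $\tau$ steps. They come from equality assumptions, and from equating the address of each load with the address of its source store. All of them are between keys. Let $\cong_\tau$ be the least congruence on ground terms that contains $\alpha_\tau$.

The set $\beta_\tau$ collects the pairs of tuples required to differ. They come from disequality assumptions, and from separating the address of each load from those of the stores to the same map between its source and itself.

An execution of length $n$ is *feasible* if some model runs it with the given sources. A model does so exactly when it satisfies $\alpha_n$ and $\beta_n$. The quotient of the ground terms by $\cong_n$ satisfies the fewest equalities among models of $\alpha_n$. Hence the execution is feasible if and only if no pair in $\beta_n$ is related by $\cong_n$ in every component.

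An execution is *violating* if it is feasible, ends at an exit node, and has $\mathrm{term}(n,x)\not\cong_n\mathrm{term}(n,y)$ for the postcondition $x=y$. A program is incorrect if and only if it has a violating execution.

Congruence closure decides whether a given execution is violating. We also use the fact on which it is based [Nelson and Oppen 1980].

**Fact 1.** Let $S$ be a subterm-closed set that contains the terms of a set $\alpha$ of ground equations. On $S$, the congruence generated by $\alpha$ is the least equivalence that contains $\alpha$ and relates $f(\bar t),f(\bar u)\in S$ whenever it relates $\bar t$ to $\bar u$.

### 2.4 Main Results

Key-coherence is defined in Section 3.1.

**Result #1.** *Verification is decidable for key-coherent programs over forest schemas* (Theorem 7). *Every non-recursive coherent program is in this class* (Proposition 2).

**Result #2.** *Key-coherence is undecidable* (Proposition 8). *Nevertheless, the algorithm halts on every program over a forest schema and never gives a false answer* (Theorem 7).

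**Result #3.** *Over every schema that is not a forest schema, verification of key-coherent programs is undecidable* (Theorem 9).

**Result #4.** *Verification is in EXPTIME for key-coherent programs that use no data sort, have only payload-valued maps, and have key functions of bounded arity* (Theorem 10).

## 3 Verification of Key-Coherent Programs

### 3.1 Key-Coherent Programs

A term $t$ is *held* at time $\tau$ if $t\cong_\tau\mathrm{term}(\tau,x)$ for some variable $x$. Being stored in a map does not count. A *call* is a step $x:=g(\bar z)$ in which $g$ is a key function.

**Definition 2 (Key-coherence).** An execution of length $n$ is *key-coherent* if the following holds. Whenever steps $i<j$ call the same key function on argument terms $\bar t$ and $\bar u$ with $\bar t\cong_n\bar u$, every component of $\bar t$ is held at all times $\tau$ with $i\le\tau<j$.

A program is key-coherent if this is true of each of its executions whose proper prefixes are feasible.

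**Example 2.** The program of Example 1 is key-coherent. The terms $\mathit{next}^n(\hat c)$ are pairwise incongruent. Indeed, a model with one-element key sorts satisfies all equalities between keys, and it can interpret *next* as the successor function. So calls in different iterations have incongruent first arguments. Within an iteration only *addr* is called twice, and $c,u$ do not change between these calls.

The programs of Mathur et al. [2019] are those with a single key sort and no maps, and their postconditions reduce to *false*. They call an execution *coherent* if it meets two conditions.

- **Memoizing.** If a step computes a term congruent to an earlier term, that term is held just before the step.
- **Early assumes.** Just before $\mathbf{assume}(x=y)$, every earlier term that is a superterm of the term of $x$ or of $y$, modulo the current congruence, is held.

**Proposition 2.** *Every coherent execution is key-coherent.*

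The proof is in the appendix. For the rest of this section, fix a program over a forest schema.

### 3.2 The Forgetful Machine

The machine represents data and payload by terms and keeps the full contents of memory. It remembers a key function only on the current values of the variables.

For each key function $g$ used in a statement, and each tuple $\bar y$ of program variables of its argument sorts, introduce a *table variable* $T[g,\bar y]$. Its sort is the result sort of $g$. The key variables and table variables together are the *registers*. For each key sort we also introduce a read-only unary *name map*, through which keys can enter terms.

Let $\mathbb T$ be the set of unsorted ground terms over the data- and payload-valued symbols and countably infinitely many new constants, called *names*.

**Configurations.** A *skeleton* $C$ consists of a finite set of keys for each key sort, a key for each register, and a function between the appropriate key sets for each key-valued map.

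The *cells* of $C$ are the data and payload variables and the entries $m[\bar a]$ of the data-valued, payload-valued and name maps. Cells that are not payload are called *tested*. Over a forest schema, a tested cell involves at most one key.

A *configuration* $(q,C,\theta)$ consists of a node, a skeleton, and a function $\theta$ from cells to $\mathbb T$. The *value* of a variable is thus a key or a term.

**Initial and error configurations.** A configuration is *initial* if:

- $q$ is the entry node and the name cells hold distinct names;
- each data or payload variable $x$ holds $\hat x$;
- each data or payload entry $m[\bar a]$ holds $\hat x$, or $\hat m$ applied to the names of $\bar a$, according to the initializer;
- each key-valued map with initializer $\hat x$ sends all keys to the value of $x$.

The registers and the other key-valued maps are arbitrary. A configuration is an *error* if $q$ is an exit node and $\theta(x)\ne\theta(y)$ for the postcondition $x=y$.

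**Steps.** A step follows an edge of the program and leaves the key sets unchanged. Copies, loads, stores and assumptions have their usual meaning, with terms compared syntactically.

If $f$ is not a key function, $x:=f(\bar z)$ builds a term from the values of $\bar z$, with each key replaced by the content of its name cell. A call $x:=g(\bar z)$ copies $T[g,\bar z]$ into $x$.

In every step the table variables also receive new values. These are arbitrary, subject to the following condition for all $g,\bar y,\bar y'$:

$$\text{old value of }\bar y=\text{new value of }\bar y'\quad\Longrightarrow\quad\text{old }T[g,\bar y]=\text{new }T[g,\bar y'].\tag{1}$$

A *run* starts in an initial configuration. It determines an execution, in which the source of a load is the last store to the same entry, or the initializer if there is none.

**Lemma 3 (Soundness).** *If the program is incorrect, some run reaches an error.*

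The proof is in the appendix. Key-coherence gives the converse.

**Lemma 4 (Exactness).** *If the execution of a run is key-coherent, it is feasible. If the run also ends in an error, the execution is violating.*

*Proof.* Let the run have length $n$. The set $S_l=\{\mathrm{term}(\tau,x):\tau\le l\}$ is subterm-closed and contains the terms of $\alpha_l$. We show by induction on $l\le n$ that there is a function $\mathrm{val}$ on $S_l$ such that

- the value of $x$ at each time $\tau\le l$ is $\mathrm{val}(\mathrm{term}(\tau,x))$, and
- $\mathrm{val}$ is constant on $\cong_l$-classes.

For $l=0$, the terms are distinct constants and $\cong_0$ is equality.

Assume the statement for some $l<n$. Say that a step *builds* $f(\bar t)$ if it obtains this term by a function assignment or by a load from an initializer symbol. Every term of $S_{l+1}$ other than the constants $\hat x$ is built by some step.

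*Claim.* If steps $i<j\le l+1$ build $f(\bar t)$ and $f(\bar u)$, where $\bar t\cong_n\bar u$ and $\mathrm{val}(\bar t)=\mathrm{val}(\bar u)$, then they produce the same value.

If the steps are not calls, the value produced is a fixed function of the argument values. Suppose they are calls. By key-coherence and the induction hypothesis, at each time $\tau$ with $i-1\le\tau\le j-1$ some tuple $\bar y_\tau$ of variables has value $\mathrm{val}(\bar t)$. We may take $\bar y_{i-1}$ and $\bar y_{j-1}$ to be the argument variables of the two calls. By (1), the value of $T[f,\bar y_\tau]$ at time $\tau$ does not depend on $\tau$. This proves the claim.

If step $l+1$ builds a term, let $\mathrm{val}$ send that term to the value produced. By the claim, this agrees with the old definition if the term is already in $S_l$. Any other step only moves values together with their terms. This gives the first property.

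For the second, consider the equivalence on $S_{l+1}$ that relates $s,s'$ when $s\cong_{l+1}s'$ and $\mathrm{val}(s)=\mathrm{val}(s')$. It contains $\alpha_{l+1}$, because the run satisfies those equalities. By the claim it has the closure property of Fact 1. It therefore contains the restriction of $\cong_{l+1}$ to $S_{l+1}$, which completes the induction.

Thus terms with different values are incongruent. Each pair in $\beta_n$ has different values in some component, so the execution is feasible. In an error configuration the two sides of the postcondition also have different values. ∎

### 3.3 A Finite Basis Theorem

Condition (1) says that two keys are equal or that two tuples *differ* in some component. So the machine only ever requires terms to be different.

Expanding the conditions of a step into disjunctive normal form, we can compute for each pair $(q,C)$ a finite list of *rules* $(q',C',\delta,\sigma)$. Here $\delta$ is a conjunction of disequalities between terms over the tested cells. The substitution $\sigma$ gives the new content of each cell as a term over the cells, and it uses only tested cells to update tested cells. The steps from $(q,C,\theta)$ are exactly the applications of rules whose $\delta$ holds under $\theta$.

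An *embedding* $e:C\to B$ of skeletons is a sort-preserving injection on keys that respects the registers and the key-valued maps. It induces an injection on cells. We call $(q,C,\theta\circ e)$ a *restriction* of $(q,B,\theta)$.

**Definition 3 (Patterns).** A *pattern* is a tuple $(q,C,\gamma,s\ne t)$. Here $\gamma$ is a finite conjunction of disequalities between terms over the tested cells of $C$, and $s,t$ are terms over all cells of $C$. None of these terms contains a name. A configuration *matches* the pattern if it has a restriction $(q,C,\theta)$ in which $\gamma$ and $s\ne t$ hold.

There is no bound on the size of $C$, on the number of disequalities, or on the depth of the terms.

**Theorem 5 (Finite basis).** *Over a forest schema, every set of patterns has a finite subset such that any configuration matching a pattern in the set matches a pattern in the subset.*

*Proof.* **Two encodings of terms.** Give the symbols of $\mathbb T$ distinct natural numbers $\#f$, and let $N\ge2$ exceed all their arities. The polynomial $\pi(a,b)=(a+b)^2+a$ is injective on $\mathbb N^2$. Define $P:\mathbb T\to\mathbb N$ and $L:\mathbb T\to\mathbb Z[z]$ by

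$$P(f(t_1,\dots,t_r))=\pi\bigl(\#f,\ \pi(P(t_1),\dots\pi(P(t_r),0)\dots)\bigr),$$

$$L(f(t_1,\dots,t_r))=\#f+\sum_{l=1}^{r}z^l\,L(t_l)(z^N).$$

For a constant, these mean $\pi(\#f,0)$ and $\#f$. The map $P$ is injective because $\pi$ is. The map $L$ is injective by induction: its constant coefficient gives $f$, and its monomials with exponent congruent to $l$ modulo $N$ give $L(t_l)$.

**Patterns as vectors.** For a skeleton $C$, let $V(C)$ be the vector space over the field $\mathbb Q(z)$ with a basis of formal *monomials*

$$X^\mu\,Y_{c,d}.$$

Here $\mu$ assigns a natural number to each tested cell, $c$ is any cell or an extra symbol $*$, and $d\in\mathbb N$. For cell contents $\theta$, define $F(\theta)\in\mathbb Q(z)$ linearly in $F$ by

$$(X^\mu Y_{c,d})(\theta)=\prod_{b\text{ tested}}P(\theta(b))^{\mu(b)}\cdot L(\theta(c))\bigl(z^{N^d}\bigr),$$

where the last factor is $1$ if $c=*$. We use three operations.

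- Multiplication by $X^\nu$ multiplies $F(\theta)$ by an integer.
- The *shift* $\mathsf S$ is the additive map sending $a(z)X^\mu Y_{c,d}$ to $a(z^N)X^\mu Y_{c,d+1}$. The value $(\mathsf SF)(\theta)$ is $F(\theta)$ with $z^N$ substituted for $z$.
- An embedding $e:C\to B$ gives a linear map $e:V(C)\to V(B)$ by renaming cells, and $(eF)(\theta)=F(\theta\circ e)$.

For a term $s$ over the cells, define $\Lambda(s)\in V(C)$ by

$$\Lambda(c)=Y_{c,0},\qquad \Lambda(f(s_1,\dots,s_r))=\#f\cdot Y_{*,0}+\sum_l z^l\,\mathsf S\Lambda(s_l).$$

Then $\Lambda(s)(\theta)=L(s\theta)$. For a term $u$ over the tested cells, the definition of $P$ gives an integer polynomial $P_u(X)$ whose value at $X_b=P(\theta(b))$ is $P(u\theta)$. To a pattern $p=(q,C,\gamma,s\ne t)$ associate

$$F_p=\prod_{(u\ne u')\in\gamma}(P_u-P_{u'})\cdot\bigl(\Lambda(s)-\Lambda(t)\bigr)\ \in V(C).$$

Since $P$ and $L$ are injective, $F_p(\theta)\ne0$ if and only if $\gamma$ and $s\ne t$ hold under $\theta$.

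**An ascending chain.** Suppose the theorem fails. Then there are patterns $p_1,p_2,\dots$ such that each $p_n$ is matched by a configuration that matches no earlier pattern. Let $q_n,C_n$ be the node and skeleton of $p_n$.

Let $U_n$ be the set of configurations that match none of $p_1,\dots,p_{n-1}$. It is closed under restriction, because embeddings compose. Put

$$I_n(q,C)=\{F\in V(C): F(\theta)=0\text{ whenever }(q,C,\theta)\in U_n\}.$$

These subspaces increase with $n$. They are closed under $\mathsf S$ and under multiplication by $X^\nu$. An embedding $e:C\to B$ maps $I_n(q,C)$ into $I_n(q,B)$, since $U_n$ is closed under restriction. Moreover,

$$F_{p_n}\in I_{n+1}(q_n,C_n)\setminus I_n(q_n,C_n).\tag{2}$$

Membership holds because no configuration in $U_{n+1}$ matches $p_n$. Non-membership holds because some configuration in $U_n$ does match $p_n$, and the restriction witnessing the match is also in $U_n$.

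**Ordering monomials.** View each $C_n$ as a tree with an added root. The parent of a key is its image under the key-valued map leaving its sort, or the root if there is no such map. Since the schema is a forest, this is a tree whose height is at most the number of key sorts.

Order siblings arbitrarily, and order all keys by preorder. Order the cells first by a fixed order on $*$, the variables and the maps, and then lexicographically by their keys. Order the monomials lexicographically by $(\mu,c,d)$, comparing the vectors $\mu$ lexicographically.

This is a well-order on the monomials of $V(C_n)$. It is preserved by $\mathsf S$, by multiplication by $X^\nu$, and by every embedding that preserves the order of keys. None of these operations turns a nonzero coefficient into zero. Each therefore sends the leading monomial of a vector to the leading monomial of its image.

By (2), we can choose $F_n\in I_{n+1}(q_n,C_n)\setminus I_n(q_n,C_n)$ with least leading monomial. Write this monomial as $X^{\mu_n}Y_{c_n,d_n}$.

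**Comparing two trees.** Label each key of $C_n$ with its sort, the registers pointing to it, the positions at which it occurs in the address of $c_n$, and the values of $\mu_n$ on its tested cells. Label the root with $q_n$, the variable or map to which $c_n$ belongs (or $*$), the number $d_n$, and the values of $\mu_n$ on the data variables. A tested cell involves at most one key, so the labels record all of $\mu_n$.

Compare the exponents and $d_n$ by $\le$, and the other parts of a label, which range over finite sets, by equality. By Dickson's lemma the labels are well-quasi-ordered.

Higman's lemma [1952] says that finite sequences over a well-quasi-order are well-quasi-ordered by subsequence domination. Applying it once per level, we obtain $i<j$ and an injection $e$ from tree $i$ to tree $j$ that preserves the root, parents and the order of siblings, and does not decrease labels.

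It follows that $q_i=q_j$ and that $e:C_i\to C_j$ is an order-preserving embedding. Also $e(c_i)=c_j$, $d_i\le d_j$, and $\mu_j=e(\mu_i)+\nu$ for some $\nu\ge0$. Hence

$$G=X^\nu\,\mathsf S^{\,d_j-d_i}(eF_i)$$

has the same leading monomial as $F_j$, and $G\in I_{i+1}(q_j,C_j)\subseteq I_j(q_j,C_j)$. Subtracting a suitable scalar multiple of $G$ from $F_j$ gives an element of $I_{j+1}(q_j,C_j)\setminus I_j(q_j,C_j)$ with a smaller leading monomial. This contradicts the choice of $F_j$. ∎

The two encodings have different jobs. The polynomial one handles conjunctions of unboundedly many disequalities. The linear one ensures that a monomial mentions at most one payload cell, whose address can be recorded in the labels whatever its arity.

### 3.4 Verifying a Key-Coherent Program

We say that a finite set of patterns *describes* the configurations that match at least one of its members. The next lemma is proved in the appendix.

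**Lemma 6.** *Over a forest schema:*

1. *One can compute a finite description of the error configurations.*
2. *From a finite description of a set, one can compute a finite description of its one-step predecessors.*
3. *Inclusion between finitely described sets is decidable.*
4. *It is decidable whether a finitely described set contains an initial configuration.*

**Theorem 7.** *There is an algorithm that halts on every program over a forest schema and answers "correct", "incorrect" or "not key-coherent". Its answer is always true. In particular, verification is decidable for key-coherent programs over forest schemas.*

*Proof.* Let $B_n$ be the set of configurations that can reach an error in at most $n$ steps. By Lemma 6 we can compute finite descriptions of $B_0\subseteq B_1\subseteq\cdots$ and test whether $B_{n+1}=B_n$. By Theorem 5 this eventually happens. At that point $B_n$ contains every configuration that can reach an error.

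If $B_n$ contains no initial configuration, answer "correct". This is justified by Lemma 3. Otherwise, find a run that reaches an error by enumeration, and test by congruence closure whether its execution is violating. If it is, answer "incorrect". If it is not, answer "not key-coherent".

To justify the last answer, suppose the program is key-coherent. If all proper prefixes of some prefix of this execution are feasible, then that prefix is key-coherent, and so it is feasible by Lemma 4. By induction every prefix is feasible and key-coherent. By Lemma 4 again, the execution is violating. ∎

### 3.5 Checking Key-Coherence

Unlike coherence, our condition cannot be decided in advance. The argument is the classical one for freeness of program schemas [Luckham et al. 1970].

**Proposition 8.** *Key-coherence is undecidable, even for programs without maps.*

*Proof.* Take an instance of Post's correspondence problem and treat its letters as unary data functions. The program sets $x:=c$ and $y:=c$. It then chooses a nonempty sequence of pairs, applying the first word of each pair to $x$ and the second to $y$. It ends with

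$$x:=h(x);\quad i:=g(x);\quad x:=c;\quad y:=h(y);\quad i:=g(y).$$

There are no assumptions, so all executions are feasible and congruence is equality. The two calls have equal arguments exactly when the chosen sequence is a solution. In that case the argument is not held after $x:=c$. ∎

The third answer in Theorem 7 makes such a check unn,eeded, and it also supports a search for ghost variables. Given a program $\mathcal P$, let $\mathcal P^{(w)}$ additionally copy the arguments of its last $w$ calls into fresh variables. This does not affect correctness. Run the algorithm on $\mathcal P^{(0)},\mathcal P^{(1)},\dots$ until it answers "correct" or "incorrect". Over a forest schema, this decides correctness whenever some $\mathcal P^{(w)}$ is key-coherent. That is the case, for example, if calls of one key function on congruent arguments are always a bounded number of steps apart. The bound need not be known.

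## 4 Undecidability Beyond Forest Schemas

**Theorem 9.** *For each schema that is not a forest schema, no algorithm decides correctness of the key-coherent programs over it.*

*Proof.* We simulate a two-counter machine by a program with postcondition *false* that can reach its exit exactly when the machine halts.

For each key sort and for data, take unassigned variables $\mathbf0,\mathbf1$ and assume them different at the start. For each key sort, take a unary data map $\mathit{used}$ filled with $\mathbf0$ and a key function $\mathit{pick}$. Define

$$\mathrm{any}(i):\quad c:=\mathit{next}(c);\ \ i:=\mathit{pick}(c)$$

$$\mathrm{fresh}(i):\quad \mathrm{any}(i);\ \ u:=\mathit{used}[i];\ \ \mathbf{assume}(u\ne\mathbf1);\ \ \mathit{used}[i]:=\mathbf1.$$

Every finite sequence of outcomes of *any* is realized in some model. In no model does *fresh* return the same key twice. These are the only calls in the program. Their arguments are pairwise incongruent as in Example 2, so the program is key-coherent.

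Each counter has key variables $\mathit{base}$ and $\mathit{top}$, both initially set to a fresh key of its own. The zero test is $\mathit{top}=\mathit{base}$. At least one of the following three cases applies.

*Case 1: there is a cycle of unary key-valued maps.* Let $m_0,\dots,m_{l-1}$ be a simple cycle. To increment, obtain fresh keys $b_0,\dots,b_{l-1}$ of their address sorts. Set $m_j[b_j]:=b_{j+1}$ for $j<l-1$, then $m_{l-1}[b_{l-1}]:=\mathit{top}$, and finally $\mathit{top}:=b_0$. To decrement a nonzero counter, follow the $l$ maps from $\mathit{top}$. No entry is written twice, so the counter is represented exactly.

In the other two cases we implement an initially empty set of pairs of keys. It supports $\mathrm{insert}(a,b)$ for a new pair, and $\mathrm{remove}(a,b)$, which blocks unless the pair is present.

*Case 2: some key- or data-valued map $m$ has arity at least two.* Fill $m$ with $\mathbf0$ and fix all but two address components. Insertion sets $m[a,b]:=\mathbf1$. Removal loads $m[a,b]$, assumes that it differs from $\mathbf0$, and resets it to $\mathbf0$.

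*Case 3: two unary key-valued maps $m_1,m_2$ leave the same sort.* Take a unary data map $\mathit{live}$ filled with $\mathbf0$. Insertion obtains a fresh $e$ and sets $m_1[e]:=a$, $m_2[e]:=b$ and $\mathit{live}[e]:=\mathbf1$. Removal picks any $e$, assumes $\mathit{live}[e]\ne\mathbf0$, $m_1[e]=a$ and $m_2[e]=b$, and resets $\mathit{live}[e]$ to $\mathbf0$.

In both cases, a counter with value $n$ is represented by the pairs

$$(a_0,b_1),\ (a_1,b_1),\ (a_1,b_2),\ (a_2,b_2),\ \dots,\ (a_n,b_n)$$

on distinct keys, with $\mathit{base}=a_0$ and $\mathit{top}=a_n$. Increment is

$$\mathrm{fresh}(a);\ \mathrm{fresh}(b);\ \mathrm{insert}(\mathit{top},b);\ \mathrm{insert}(a,b);\ \mathit{top}:=a.$$

Decrement of a nonzero counter is

$$\mathrm{any}(b);\ \mathrm{remove}(\mathit{top},b);\ \mathrm{any}(a);\ \mathrm{remove}(a,b);\ \mathit{top}:=a.$$

The only choices that do not block are $b=b_n$ and $a=a_{n-1}$.

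The two counters use disjoint keys. Hence every path that runs in a model follows the counter machine, and every finite computation of the machine is followed in some model. ∎

Our other two restrictions also cannot simply be removed. Mathur et al. [2019] prove that verification is undecidable for single-sorted programs without maps. Reading their sort as a key sort shows that key-coherence cannot be dropped. Reading it as data, which makes key-coherence vacuous, shows that equality assumptions on data cannot be added.

## 5 Oblivious Programs

A program is *oblivious* if it does not use the data sort and all its maps are payload-valued. Coherent programs are oblivious. For oblivious programs, memory can be cut down to a small size.

**Theorem 10.** *Let an oblivious program have $k$ registers and maps of arity at most $r\ge1$. If its forgetful machine reaches an error, it does so with $2k+2r$ keys of each sort. Consequently, verification of key-coherent oblivious programs is in EXPTIME when the arity of key functions is bounded by a constant.*

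*Proof.* An *observation* is *false* or an assertion of one of two forms:

- the term in cell $c$ has the program symbol $f$ at position $p$;
- the terms in cells $c,c'$ have subterms at positions $p,p'$, and these subterms are equal.

An observation mentions at most $2r$ keys. The postcondition is an observation.

A step changes at most one cell. It gives that cell the content $c_1$ or $f(c_1,\dots,c_s)$, where the keys of the cells $c_l$ are in registers before the step. The weakest precondition of an observation under such a step is a conjunction of observations. To see this, trace each position back through the step. It either does not exist, lies within an old cell, or is the root of the new term $f(c_1,\dots,c_s)$.

The only case needing several conjuncts compares this root with a position $p'$ in an old cell $c'$. The precondition then says that $c'$ has symbol $f$ at $p'$ and that, for each $l$, its subterm at $p'l$ equals $c_l$.

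Take a run of length $n$ that ends in an error. Let $o_n$ be the postcondition. Working backward, choose a conjunct $o_{\tau-1}$ of the precondition of $o_\tau$ that is false at time $\tau-1$. Let $W_\tau$ consist of the keys in $o_\tau$ and the keys in registers at time $\tau$. Let $W'_\tau$ be $W_\tau$ together with the keys in registers at time $\tau-1$. Then $W_{\tau-1}\subseteq W'_\tau$ and $|W'_\tau|\le2k+2r$.

Fix $2k+2r$ keys of each sort, and inject $W_n$ into them by a sort-preserving map $\iota_n$. Given $\iota_\tau$, extend it injectively to $W'_\tau$, and let $\iota_{\tau-1}$ be the restriction to $W_{\tau-1}$.

Follow the same path with the register values at time $\tau$ renamed by $\iota_\tau$. This is again a run, because the legality of a step depends only on equalities among old and new register values.

The observation $\iota_0(o_0)$ is false initially, since its cells have changed only by an injective renaming of names. Forming preconditions commutes with injective renaming, so $\iota_{\tau-1}(o_{\tau-1})$ is a conjunct of the precondition of $\iota_\tau(o_\tau)$. Falsity therefore propagates forward, and the new run ends in an error.

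If key functions have bounded arity, then $k$ is polynomial in the size of the program. Fold the register values into the control nodes, treat each cell as a variable, and add assignments that create the initial contents. The result is an exponentially large nondeterministic flowchart with term assignments and no guards. Whether a syntactic equality holds on all paths of such a flowchart is decidable in polynomial time [Müller-Olm et al. 2005]. As in Theorem 7, this decides correctness of key-coherent programs. ∎

The problem is PSPACE-hard, since this is already so for coherent programs without function symbols [Mathur et al. 2019].

## 6 Related Work

The starting point of this paper is the work of Mathur et al. [2019], from which we take the idea of remembering a function only on the values of the variables. Govind, Shoham and Gurfinkel [2021] observed that the original automaton is correct only for unary functions, and they gave a different proof for all arities. Theorem 7 depends on neither construction. We do not treat the recursive or $k$-coherent programs of the original paper. The alias-aware programs of Mathur et al. [2020] are incomparable with ours: they allow pointer updates within one sort, while we allow unresolved aliasing and unlimited revisiting of memory.

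Müller-Olm, Rüthing and Seidl [2005] decide Herbrand equalities in the presence of disequality guards, for finitely many variables. The idea that such guards permit a terminating backward analysis is theirs. Theorem 5 extends their finiteness argument to unbounded memory.

Term-level models with memories were studied by Burch and Dill [1994], Isles, Hojati and Brayton [1998], and Bryant, Lahiri and Seshia [2003]. Their methods use an inductive correspondence or a reachability computation that need not converge. McMillan [1999] reduces such models to a few tracked addresses through user-guided case splitting, and Theorem 10 is in the same spirit. Decidability results for data-independent systems [Wolper 1986; Lazić et al. 2004] allow values to be moved but not combined by functions.

Backward reachability over well-quasi-orders is due to Abdulla et al. [1996], and its Noetherian generalization to Goubault-Larrecq [2010]. Ghilardi and Ranise [2010] apply it to arrays. Calvanese et al. [2018] prove termination for tree-shaped signatures, a condition that our forest schemas follow. Our signatures may also contain arbitrary cyclic and non-unary functions on data.

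The Gröbner argument in Theorem 5 follows the method of Cohen [1967] and Hillar and Sullivant [2012], in the form for modules developed by Sam and Snowden [2017] and Nagel and Römer [2019]. Ghosh and Lasota [2024] apply equivariant ideals to systems with data, and Bojańczyk, Klin and Moerman [2021] develop the linear counterpart. The corresponding statement for ideals is false when variables have two indices, so a polynomial encoding alone would not cover our payload maps. Linear interpretations of uninterpreted functions were used by Gulwani and Necula [2004].

## 7 Conclusions

For non-recursive programs without equality assumptions on data or payload, a coherence requirement on key functions alone gives decidable verification with unbounded mutable memory. The schemas for which it does so are exactly the forest schemas.

Several questions remain. We give no complexity bound for Theorem 7, and the oblivious case lies between PSPACE and EXPTIME. Our language also has no guards that quantify over a whole map, such as "no cache line holds this address". Such guards are not preserved when a configuration is enlarged, so treating them exactly would need a further idea.

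## A Proofs from Section 3

### A.1 Proof of Proposition 2

Suppose a term $a$ has been computed by time $\tau$ and is not held at time $\tau$. We show that its congruence class never changes afterwards and that it is never held again.

Copies and disequality assumptions clearly preserve both properties. A function assignment leaves the congruence unchanged. By the memoizing condition, it cannot produce a term congruent to $a$.

Consider $\mathbf{assume}(x=y)$, with current congruence $\cong$. Let $U$ be the set of terms congruent to a term that contains, possibly as itself, a term congruent to that of $x$ or $y$. By early assumes, $a\notin U$. The set $U$ is a union of $\cong$-classes, and it contains every term that has an argument in $U$. Hence ${\cong}\cup(U\times U)$ is a congruence containing the new equality. The new congruence is contained in it, so the class of $a$ is unchanged, and $a$ is still not held.

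Now let $a,b$ be corresponding arguments of calls $i<j$ with $a\cong_n b$. If $a$ were not held at some time $\tau$ with $i\le\tau<j$, its class would be fixed from then on, and so $a\cong_{j-1}b$. But $b$ is in a variable at time $j-1$, so $a$ would be held at that time. This is a contradiction. ∎

### A.2 Proof of Lemma 3

Take a model and a path that runs in it and violates the postcondition. At each time, give $T[g,\bar y]$ the model's value of $g$ on the current values of $\bar y$.

As key sets, take the values that registers ever hold and close them under the initial key-valued maps. These sets are finite because the schema is acyclic. They remain closed under the maps, because stores write only register values. Give the keys distinct names, and let the machine follow the path with the model's register values and key-valued maps.

Interpret each name as the key it names. By induction on time, every cell holds a well-sorted term that evaluates to its content in the model. Thus equal machine values imply equal values in the model. This gives (1). It also shows that the data disequalities assumed along the path, and the failure of the postcondition, hold in the machine. ∎

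### A.3 Proof of Lemma 6

Let $k$ be the number of registers and $h$ the number of key sorts. Closing a set of $n$ keys under the key-valued maps gives at most $hn$ keys. Up to isomorphism there are finitely many skeletons of each size.

*Part 1.* Every error restricts to the closure of its register values. So the errors are described by the patterns $(q,C,\mathit{true},x\ne y)$, where $q$ is an exit node and $C$ has at most $hk$ keys.

*Part 2.* It suffices to treat one pattern $p=(q',D,\gamma,s\ne t)$, with $n$ keys. Take every node $q$, every skeleton $C$ with at most $h(n+k)$ keys, every rule $(q',C',\delta,\sigma)$ of $(q,C)$, and every embedding $e:D\to C'$. Form the pattern

$$\bigl(q,\ C,\ \delta\wedge(e\gamma)\sigma,\ (es)\sigma\ne(et)\sigma\bigr).$$

Its third component involves only tested cells, as required.

A step inspects and changes only variables, registers, and entries addressed by registers. A step of a restriction can therefore be made in the full configuration, and the results are again related by restriction. Hence every configuration that matches a listed pattern has a successor that matches $p$.

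Conversely, suppose a configuration steps to one that matches $p$ through an embedding $e$. Take the image of $e$ together with the old register values, and close this set under the old key-valued maps. The resulting set $A$ has at most $h(n+k)$ keys. It contains the new register values, since these lie in the image of $e$. It is closed under the new key-valued maps, since a store writes an old register value. The step thus restricts to $A$, and the restricted step yields a listed pattern that the original configuration matches.

*Part 3.* Described sets are closed under passing from a restriction to the full configuration. So the matches of $(q,C,\gamma,s\ne t)$ are covered by patterns $(q_l,C_l,\gamma_l,s_l\ne t_l)$ if and only if

$$\gamma\wedge s\ne t\ \Longrightarrow\ \bigvee_{l:\ q_l=q}\ \ \bigvee_{e:C_l\to C}e(\gamma_l\wedge s_l\ne t_l)$$

holds for all contents of the cells of $C$. This is validity of a quantifier-free formula over $\mathbb T$, which unification decides. Since there are infinitely many names, a conjunction of equations and disequalities is satisfiable exactly when the equations have a most general unifier that identifies the two sides of no disequality.

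*Part 4.* A restriction of an initial configuration is initial. It therefore suffices to test, for each pattern, the initial configurations with its own node and skeleton. If any exist, they differ only in their choice of distinct names, which does not affect the disequalities. ∎
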